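# On the Capacity That Battery-Limited Aircraft Can Use: A Tight Holding–Throughput Law for Urban Air Mobility

Claude

*Autonomous unpublished manuscript*

Electric aircraft can wait on the ground, but only briefly in the air. We determine how much airspace capacity this restriction destroys in the worst case. Suppose that each route passes at most $D$ bottlenecks, each bottleneck admits $B$ aircraft per time slot, and each aircraft may hold in the air for at most $R$ slots in total. Ground delay is unrestricted. Let $\Gamma=\max\{1,D/(R+1)\}$. We prove that the long-run load per bottleneck that can be guaranteed in every such network is $\lambda^*=\Theta(B\,\Gamma^{-1/B})$, with absolute constants. More precisely,

$$B\ln(B/\lambda^*)-B+\lambda^*=\ln\Gamma+O(\ln(2B\ln 3\Gamma)).$$

This covers the whole range between no-wait routing and the Leighton–Maggs–Rao regime. The proof uses a new discrete-time queue that respects a hard capacity, returns exactly Poisson traffic, and has exponentially small mean delay. As an application, we give an $O(\Gamma^{1/B}+\ln^2N)$-approximation for fair and risk-averse route and delay assignment with $N$ aircraft and bottlenecks. It assumes given origin–destination assignments, boundedly many candidate routes, uncapped ground delay, bounded cost ratios, and capacities that are at least $B$ and vary by a bounded factor within each scenario. Improving the exponent $1/B$ is NP-hard.

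*Key words:* Urban Air Mobility, Airborne Holding, Packet Routing, Product-Form Networks, Approximation Algorithms

## 1 Introduction

Air traffic flow management balances demand against capacity by counting the flights that use each resource. It assumes that the remaining conflicts can be absorbed in the air. In Urban Air Mobility (UAM) this assumption is doubtful, because batteries leave little time for holding. The FairUAM model of Sun et al. (2025) makes the difficulty explicit. Each aircraft crosses a sequence of capacitated bottlenecks, and its *total* airborne delay has a hard limit. Those authors prove that the model is NP-hard and solve it by decomposition. In their Seattle case study, they find that delay is taken on the ground.

Their model raises a basic question. *Given the holding reserve of the fleet, how much of the nominal capacity can a planner safely hand out?* The answer shows what a longer reserve is worth and what buffer a demand–capacity rule needs. It also governs how well fair and risk-averse plans can be approximated. We answer the question for worst-case networks, for all route lengths, reserves and capacities.

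### 1.1 Literature Review

Delay assignment is a form of packet routing on fixed paths. Let $C$ be the largest number of packets that use one resource. For unit capacities and travel times, Leighton et al. (1994) proved that $O(C+D)$ steps suffice; see also Rothvoss (2013). Their schedules may delay a packet $\Theta(D)$ times on its way.

At the other extreme, Busch et al. (2006) studied direct routing, in which a packet never waits after departure. They showed that the greedy $O(CD)$ bound is optimal in the worst case, and they obtained hardness from graph coloring. They also proved that fast schedules sometimes need buffering. Capacity $B$ is known to reduce the loss from not waiting to about $D^{1/B}$. This appears in wormhole routing (Cypher et al. 1996, Cole et al. 2001) and in column-sparse packing (Bansal et al. 2012). For stochastic traffic with deadlines, Tsanikidis and Ghaderi (2023) obtained near-optimal throughput when capacities are $\Omega(\epsilon^{-2}\log(D/\epsilon))$.

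Thus the order of the usable capacity was essentially known for $R=0$ and for $R=\Omega(D)$. To our knowledge, no tight bound was known in between.

Our method belongs to the theory of product-form networks (Kelly 1979, Walrand 1983). The idea of scheduling a real network by emulating such a network is not ours; see El Gamal et al. (2006) and Shah et al. (2014). What we add is a queue whose delay is small enough for routes that are much longer than the reserve. Our hard instances use the device, found in Cole et al. (2001), of making every $B+1$ routes share a resource. Our hardness reduction adapts ideas of Chekuri and Khanna (2004) and Busch et al. (2006).

### 1.2 Summary of Main Contributions

i. We determine the worst-case usable capacity up to an absolute constant (Theorem 1). With reserve $R$, routes through $D$ bottlenecks behave like no-wait routes through $D/(R+1)$ bottlenecks. For large $B$, the theorem also yields leading constants (Corollary 1).

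ii. We construct a queue with a hard per-slot capacity and Poisson output (Proposition 2). It leads to a randomized algorithm that schedules every aircraft within its reserve, for heterogeneous capacities, speeds and reserves (Theorem 3).

iii. Under the assumptions of Section 2.3, we approximate FairUAM within $O(\Gamma^{1/B}+\ln^2N)$ for any finite number of scenarios (Theorem 4). The exponent is optimal unless P = NP (Theorem 2).

Our finite schedules carry an additive term of order $H\ln^2N$, where $H$ is the longest time a flight can last. This term does not affect long-run capacity. It does mean that we do not recover the exact $O(C+D)$ bound for small fleets.

**Notation.** We write $[Q]=\{1,\dots,Q\}$ and $x^+=\max\{x,0\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Running times count real arithmetic and elementary random draws at unit cost.

**Organization.** Section 2 defines the model. Section 3 states the capacity law and gives the impossibility results. Section 4 develops the algorithms, and Section 5 concludes. Two longer proofs are in Appendix A.

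## 2 Model Formulation

### 2.1 Delay Assignment

Time is divided into slots $1,2,\dots$, and bottleneck $k$ has an integer capacity $B_k\ge1$. The flight of aircraft $i$ consists of

- a route $P_i=(k_1,\dots,k_d)$ of $d=d_i\ge1$ distinct bottlenecks;
- integer free-flow passage times $1\le\tau_1<\dots<\tau_d$, which may depend on $i$;
- an integer reserve $R_i\ge0$.

A schedule gives each aircraft a ground delay $g$ and airborne delays $a_1,\dots,a_d$, all nonnegative integers. The aircraft passes $k_j$ in slot

$$t_j=\tau_j+g+a_1+\dots+a_j,\qquad\text{where } a_1+\dots+a_d\le R_i. \tag{1}$$

We call $t_j-\tau_j$ its *offset* at $k_j$. The schedule is *feasible* if at most $B_k$ aircraft pass each bottleneck $k$ in each slot. Its *makespan* is the slot of the last passage. These are constraints (2e)–(2h) of Sun et al. (2025). We omit their cap on total delay and their finite horizon.

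Let $n_k$ be the number of aircraft that use $k$. Let $N$ be the number of aircraft plus the number of bottlenecks. Let $H$ be the largest value of $\tau_d+R_i$, so that every $d_i\le H$.

### 2.2 Usable Capacity

A *$(D,R,B)$-network* $\mathcal N$ is a finite list of flight types. Each type has at most $D$ bottlenecks and reserve $R$, and every capacity equals $B$. Consider all fleets of these types with $n_k\le C$ for every $k$, and let $T_{\mathcal N}(C)$ be the largest optimal makespan among them. The *usable capacity* is

$$\lambda^*=\lambda^*(D,R,B)=\inf_{\mathcal N}\ \liminf_{C\to\infty}\frac{C}{T_{\mathcal N}(C)}.$$

It is the largest per-slot quota that a planner can promise at every bottleneck, in the long run, without inspecting the network. Clearly $\lambda^*\le B$.

### 2.3 The Fair and Risk-averse Two-stage Model

We take the assignment of aircraft to origin–destination pairs as given. That decision is a separate source of hardness, as the reduction from Partition in Sun et al. (2025) shows.

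In the first stage, each aircraft $i$ receives one of at most $J$ candidate flights $j$. A scenario $\xi$ is then drawn from a finite distribution. It fixes the capacity $B_{kt}(\xi)$ of each bottleneck $k$ in each slot $t$. In the second stage, delays are assigned.

Aircraft $i$ costs $f_i(\xi)=c_{ij}+\alpha_{ij}g+\beta_{ij}(a_1+\dots+a_d)$, with nonnegative coefficients. Provider $\ell$ owns the fleet $\mathcal I_\ell$ and pays $\phi_\ell(\xi)=\phi^0_\ell(\xi)+\sum_{i\in\mathcal I_\ell}f_i(\xi)$. The given term $\phi_\ell^0(\xi)\ge0$ covers relocation and unserved demand. For $\omega\in[0,1]$ and $\eta\in(0,1]$, the goal is to minimize

$$\mathrm{CVaR}_{1-\eta}\Big[\omega\sum_\ell\frac{\phi_\ell(\xi)}{|\mathcal I_\ell|}+(1-\omega)\max_\ell\frac{\phi_\ell(\xi)}{|\mathcal I_\ell|}\Big]. \tag{2}$$

Here $H$ and $\Gamma=\max\{1,\max_{i,j}d_{ij}/(R_{ij}+1)\}$ are computed over all candidate flights. We use two assumptions, with parameters $\kappa,\gamma\ge1$.

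- **(A1)** There are integers $B_k(\xi)\ge B\ge1$ with $B_k(\xi)\le B_{kt}(\xi)\le\kappa B_k(\xi)$ for all $t$. Capacities may differ arbitrarily across scenarios.
- **(A2)** $\alpha_{ij}H+\beta_{ij}R_{ij}\le\gamma c_{ij}$. That is, flying is not much cheaper than a delay of similar duration.

## 3 Model Properties

### 3.1 The Capacity Law

For $0<\lambda\le B$, define

$$I_B(\lambda)=B\ln(B/\lambda)-B+\lambda.$$

This function decreases strictly from $\infty$ to $0$. Stirling's bounds give

$$\frac{e^{-I_B(\lambda)}}{e\sqrt B}\le e^{-\lambda}\frac{\lambda^B}{B!}\le e^{-I_B(\lambda)}. \tag{3}$$

The definition also gives, for $\lambda,\lambda'\in(0,B]$ and $\theta,X\ge1$,

$$\lambda'\le\theta\lambda\ \Longrightarrow\ I_B(\lambda')\ge I_B(\lambda)-B\ln\theta, \tag{4}$$

$$I_B(\lambda)\le\ln X\ \Longrightarrow\ \lambda\ge(B/e)X^{-1/B}. \tag{5}$$

**THEOREM 1.** *There are absolute constants $c,K>0$ such that the following hold for all integers $D,B\ge1$ and $R\ge0$, with $\Gamma=\max\{1,D/(R+1)\}$:*

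*(a) $cB\,\Gamma^{-1/B}\le\lambda^*\le16B\,\Gamma^{-1/B}$;*

*(b) $\ln\Gamma-K\ln(2B\ln3\Gamma)\le I_B(\lambda^*)\le\ln\Gamma+\ln(2000B^3)$.*

By (3), part (b) has a simple reading. Up to factors polynomial in $B$ and $\ln 3\Gamma$, the usable capacity is the load at which Poisson traffic fills a slot with probability $1/\Gamma$. The upper bounds on $\lambda^*$ are proved in Section 3.2 and the lower bounds in Section 4.3.

**COROLLARY 1.** *(i) If $B\to\infty$, $\ln B=o(\ln\Gamma)$ and $\ln\Gamma=o(B)$, then the necessary buffer is*

$$B-\lambda^*=(1+o(1))\sqrt{2B\ln\Gamma}.$$

*(ii) Fix a utilization $\rho\in(0,1)$. As $\Gamma\to\infty$, the least $B$ with $\lambda^*\ge\rho B$ is*

$$(1+o(1))\,\frac{\ln\Gamma}{\ln(1/\rho)-1+\rho}.$$

*Proof.* For $B\le\Gamma^{o(1)}$, part (b) gives $I_B(\lambda^*)=(1+o(1))\ln\Gamma$. In (i) this is $o(B)$. Hence $\lambda^*/B\to1$ and $I_B(\lambda^*)\sim(B-\lambda^*)^2/(2B)$. For (ii), note that $\lambda^*\ge\rho B$ exactly when $I_B(\lambda^*)\le B(\ln(1/\rho)-1+\rho)$. □

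### 3.2 Networks That Exhaust the Reserve

A *$(Q,x,\sigma)$-design* consists of a finite set $V$ and maps $h_1,\dots,h_m:V\to[Q]$ with two properties:

- every fiber $h_j^{-1}(q)$ has at most $\sigma|V|/Q$ elements;
- every multiset of $x$ elements of $V$ has $B+1$ members, counted with multiplicity, in one fiber of some $h_j$.

**LEMMA 1.** *If such a design exists and $M>R$ is an integer with $Mm\le D$, then*

$$\lambda^*\le\frac{\sigma(x-1)}{Q(1-R/M)}.$$

*Proof.* Build $M$ consecutive *rounds*, each with $m$ layers of $Q$ bottlenecks. There is one route for each $v\in V$. In layer $j$ of every round, this route uses bottleneck $h_j(v)$. All routes reach the $s$-th layer of the network at free-flow time $s$. Put $r$ aircraft on each route, so that $n_k\le\sigma r|V|/Q$.

In a feasible schedule, each aircraft has at most $R$ positive airborne delays. Its offset is therefore constant throughout at least $M-R$ rounds. By averaging, some round has at least $(1-R/M)r|V|$ aircraft with constant offset.

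At most $x-1$ of these aircraft share an offset. Otherwise $B+1$ of them would pass one bottleneck in one slot. The makespan is therefore at least $(1-R/M)r|V|/(x-1)$. Now let $r\to\infty$. □

These networks are layered and have unit travel times, so the bound also applies to classical packet routing.

**PROPOSITION 1.** *We have $\lambda^*\le16B\,\Gamma^{-1/B}$ and $I_B(\lambda^*)\ge\ln\Gamma-K\ln(2B\ln3\Gamma)$.*

*Proof.* If $(\Gamma/4)^{1/B}<2$, then $\Gamma^{1/B}<8$, and the first bound follows from $\lambda^*\le B$. Otherwise, let $Q$ be the largest power of two that is at most $(\Gamma/4)^{1/B}$. Then $Q\ge\Gamma^{1/B}/8$.

Take $V=\mathbb F_Q^{B+1}$, and let the $h_j$ be the nonzero linear forms up to scalar multiples. There are $m\le2Q^B$ of them. Any $B+1$ points lie on a common affine hyperplane, so this is a $(Q,B+1,1)$-design. With $M=2(R+1)$ we have $Mm\le4Q^B(R+1)\le D$. Lemma 1 gives $\lambda^*\le2B/Q\le16B\,\Gamma^{-1/B}$.

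The second bound uses a random design; see Appendix A.1. □

### 3.3 Computational Complexity

One might hope that an algorithm which inspects the network can compete with the optimum for that network. The same exponent limits such algorithms.

**THEOREM 2.** *Fix integers $B\ge1$ and $R\ge0$, and reals $0<\delta<1/B$ and $p\ge0$. It is NP-hard to approximate (2) within a factor $O(\Gamma^{1/B-\delta}\ln^pN)$. This holds with one scenario, $\omega=0$, $J=\kappa=\gamma=1$, all capacities equal to $B$, all reserves equal to $R$, and $H$ polynomially bounded. It also holds if $R$ is any fixed positive integer power of the number of providers.*

*Proof.* See Appendix A.2. □

## 4 A Solution Method

If every bottleneck saw Poisson traffic, the mean delay at each would be roughly $e^{-I_B(\lambda)}$. Summing along a route would then suggest Theorem 1. However, an ordinary queue does not return Poisson traffic, and its dependencies propagate downstream. Scheduling aircraft one at a time has a different problem. An aircraft that must always yield can be trapped behind a slower one and held at every bottleneck. We therefore design a queue that restores the Poisson law exactly.

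### 4.1 A Gate with Poisson Output

For $0<\lambda<B$, define

$$W(B,\lambda)=60B^2e^{-I_B(\lambda)},$$

and assume that $W(B,\lambda)\le1$. Put $z=B/(B+1)$ and $\mu=\lambda/z$. We first check that

$$B-\mu\ge3/8. \tag{6}$$

We have $4<I_B(\lambda)\le(B-\lambda)^2/\lambda$, so $B-\lambda\ge2\sqrt\lambda$. Also $\mu-\lambda=\lambda/B\le\min\{1,\lambda\}\le\sqrt\lambda$. Hence $B-\mu\ge(B-\lambda)/2\ge\max\{1-\lambda,2\sqrt\lambda\}/2\ge3/8$.

Let $p_u=e^{-\mu}\mu^u/u!$ and $A=(B-\mu)/p_{B+1}$. Define a probability distribution on pairs of nonnegative integers by

$$w(b,s)\ \propto\ z^{b+s}\big(1+A\cdot\mathbf 1[b=s=0]\big).$$

The gate will hold $b+s$ customers. The counter $b$ bounds the number that still have to pass the bottleneck, and $s$ is a surplus.

Let $(b,s)\sim w$, and let $u$ be an independent Poisson variable with mean $\lambda$. Write $\Pi_n$ for the law of $(u,b,s)$ given $u+b+s=n$. Since $\lambda=z\mu$,

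$$\Pi_n(u,b,s)\ \propto\ p_u\big(1+A\cdot\mathbf 1[u=n]\big).$$

**LEMMA 2.** *For each $n$ there is a coupling of $(u,b,s)\sim\Pi_n$ and $(u',b',s')\sim\Pi_n$ such that $b'\ge(b+u-B)^+$ always.*

*Proof.* We show that under $\Pi_n$, the variable $u+s$ is stochastically at most $s+B$. The comparison of tails at a threshold $y$ is trivial if $y\le B$ or $y>n$. So let $B<y\le n$.

For fixed $u$, the variable $s$ ranges over $0,\dots,n-u$. The unnormalized weight of $\{u+s\ge y\}$ is therefore at most

$$Ap_n+\sum_{u=0}^np_u(n-y+1).$$

The weight of $\{s+B\ge y\}$ is

$$\sum_{u=0}^np_u\,(n-y+1+B-u)^+.$$

The second weight minus the first is at least

$$\sum_{u=0}^np_u(B-u)-Ap_n\ \ge\ (B-\mu)-Ap_{B+1}=0.$$

Here we used two facts. The terms $p_u(B-u)$ with $u>n$ are negative, and $p_n\le p_{B+1}$ because $n\ge B+1>\mu$.

The quantile coupling now gives two triples with law $\Pi_n$ and $u'+s'\le s+B$. Then $b'=n-u'-s'\ge b+u-B$. □

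The *gate* stores counters $(b,s)$ and an ordered list of $b+s$ customers. In each slot it does the following.

1. It appends the $u$ arriving customers to the list, in uniformly random order.
2. It draws $(u',b',s')$ from the coupling of Lemma 2, conditional on $(u,b,s)$.
3. It releases the first $u'$ customers on the list and sets the counters to $(b',s')$.

Customers have types $i$, with rates $\nu_i$ that sum to $\lambda$. The gate is *in equilibrium* if $(b,s)\sim w$ and, given $(b,s)$, the listed types are i.i.d. with probabilities $\nu_i/\lambda$.

**PROPOSITION 2.** *The gate has the following properties.*

*(i) Suppose it is in equilibrium and receives independent Poisson$(\nu_i)$ numbers of each type, independent of its state. Then it remains in equilibrium. The numbers released of each type are independent Poisson$(\nu_i)$ variables, and they are independent of the new state.*

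*(ii) In equilibrium, the expected number of listed customers of type $i$ is at most $\nu_iW(B,\lambda)$.*

*(iii) On every sample path, arriving customers can be given passage slots, at most $B$ per slot. Each customer passes no earlier than its arrival and no later than its release.*

*Proof.* (i) The triple $(u',b',s')$ has the same law as $(u,b,s)$. So $u'$ is Poisson$(\lambda)$ and is independent of $(b',s')\sim w$. After step 1, the types on the list are i.i.d. given $(u,b,s)$. Step 2 does not look at types. Hence the released and retained lists are independent lists of i.i.d. types, and Poisson splitting gives the claim.

(ii) The total weight in $w$ is at least $A$, and $\sum_{b,s}(b+s)z^{b+s}=2z/(1-z)^3$. Hence

$$\frac{\mathbb E[b+s]}{\lambda}\le\frac{2p_{B+1}}{\mu(1-z)^3(B-\mu)}=\frac{2(B+1)^2p_B}{B-\mu}.$$

By (3), $p_B\le e^{-\lambda}(1+1/B)^B\lambda^B/B!\le e^{1-I_B(\lambda)}$. With (6), the right side above is at most $(64e/3)B^2e^{-I_B(\lambda)}\le W(B,\lambda)$.

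(iii) Regard the initially listed customers as having passed. In each slot, let up to $B$ waiting customers pass, in order of arrival. The number still waiting starts at $\zeta=0$ and evolves by $\zeta'=(\zeta+u-B)^+$. Lemma 2 and induction give $\zeta\le b$ at all times. The waiting customers are the last $\zeta$ in arrival order, and the retained customers are the last $b+s$. So every released customer has already passed. □

### 4.2 Scheduling One Epoch

Fix rates $\lambda_k\in(0,B_k)$ with $W_k=W(B_k,\lambda_k)\le1$. For a set $U$ of aircraft, let $n_k(U)$ count those that use $k$.

**LEMMA 3.** *Let $L\ge1$ be an integer, and let $q>0$ satisfy $q\,n_k(U)\le\lambda_kL$ for all $k$. One can sample a set $S\subseteq U$, together with a feasible schedule for $S$ of makespan at most $L+H$, such that*

$$\mathbb P(i\in S)\ge q\Big(1-\frac q2-\frac{\sum_{k\in P_i}W_k}{R_i+1}\Big)\qquad\text{for all } i\in U.$$

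*Moreover, $\mathbf 1[i\in S]\le Z_i$ for independent Poisson$(q)$ variables $Z_i$.*

*Proof.* We simulate a network with a gate at each bottleneck. Each $i\in U$ is a customer type of rate $\nu_i=q/L$. In each slot, an independent Poisson$(\nu_i)$ number of type-$i$ customers enter the first gate on $P_i$. A customer released from $k_j$ reaches $k_{j+1}$ exactly $\tau_{j+1}-\tau_j\ge1$ slots later. At each gate $k$, add a dummy type that visits only $k$ and raises the total rate to $\lambda_k$.

*Stationarity.* Start every gate in equilibrium. For each type $i$, each link of its route and each possible remaining travel time, start with a Poisson$(\nu_i)$ number of customers in transit. Make all these choices independent.

In one slot, different gates receive disjoint families of independent Poisson variables. By Proposition 2(i), they return variables of the same kind, independent of their new states. The joint law is therefore the same after every slot. This holds even if the routes form cycles.

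*Mean stay.* The *stay* of a customer is the number of slots at whose end it is on some gate's list. Let $X(t,t')$ count the type-$i$ customers that entered in slot $t$ and are listed at the end of slot $t'$. By stationarity, $\mathbb EX(t,t')$ depends only on $t'-t$. So, for every $t$ and $r$,

$$\sum_{j=0}^{r}\mathbb EX(t,t+j)=\sum_{j=0}^r\mathbb EX(r+1-j,\,r+1)\le\nu_i\sum_{k\in P_i}W_k,$$

by Proposition 2(ii). Letting $r\to\infty$ bounds the expected total stay of the type-$i$ customers that enter in one slot.

*Extracting a schedule.* A *copy* of $i$ is a type-$i$ customer that enters in slot $\tau_1+g$ for some $g\in\{0,\dots,L-1\}$. The numbers $Z_i$ of copies are independent Poisson$(q)$ variables. Call a copy *good* if its stay is at most $R_i$. Any other copy stays at least $R_i+1$, so the expected number of such copies is at most $q\sum_{k\in P_i}W_k/(R_i+1)$.

Let $S$ contain the aircraft that have a good copy. Since $\mathbb P(Z_i\ge1)\ge q-q^2/2$, the probability bound follows.

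Give each $i\in S$ the passage slots of one good copy, as provided by Proposition 2(iii). Its offset at $k_j$ is at least $g$ plus its stay at the first $j-1$ gates. It is at most $g$ plus its stay at the first $j$ gates. The offsets are thus nondecreasing and lie in $[g,g+R_i]$, so (1) holds. Discarding all other customers preserves the capacity constraints. Every good copy finishes by slot $L+H$, so the simulation can stop there. □

Only the simulation discards customers. A real aircraft departs only when it has a complete trajectory within its reserve.

### 4.3 Scheduling Every Aircraft

**THEOREM 3.** *Let $0<\varepsilon\le1/20$ and $T>0$. Suppose that rates $\lambda_k\in(0,B_k)$ satisfy $W_k\le1$ and*

$$n_k\le\lambda_kT\ \text{ for all } k,\qquad \sum_{k\in P_i}W_k\le\varepsilon(R_i+1)\ \text{ for all } i. \tag{7}$$

*Then there is a feasible schedule of all aircraft with makespan at most*

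$$(1+10\varepsilon)T+O\big(\varepsilon^{-3}H\ln^2(N/\varepsilon)\big).$$

*A randomized algorithm finds one in expected time polynomial in $N$, $H$, $\max_kB_k$ and $1/\varepsilon$.*

> **Algorithm 1**
>
> 1. Raise each $\lambda_k$ to at least $\lambda_0=\varepsilon/(200H)$. Set $L=\lceil1/\lambda_0\rceil$ and $y_0=\varepsilon^{-2}\ln(N/\varepsilon)$. Let $U$ be the set of all aircraft.
> 2. Set $y_k=n_k(U)/(\lambda_kL)$, $y=\max_ky_k$ and $q=1/\max\{y,y_0\}$.
> 3. Apply Lemma 3. Place its schedule in the next $L+H$ slots, and remove $S$ from $U$.
> 4. If $U$ is nonempty, return to step 2.

*Proof.* For every integer $B\ge1$,

$$W(B,\lambda_0)\le60B^2(e\lambda_0/B)^B\le60e\lambda_0\le\varepsilon/H.$$

So after step 1 we have $\sum_{k\in P_i}W_k\le2\varepsilon(R_i+1)$ and $\lambda_kL\ge1$. Also $q\le\varepsilon$. By Lemma 3, each epoch schedules each remaining aircraft with probability at least $(1-3\varepsilon)q$.

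*Epochs with $y>y_0$.* Consider the potential $\Phi=\sum_ke^{\varepsilon y_k}$, and condition on the past. The epoch reduces $y_k$ by $\Delta_k=n_k(S)/(\lambda_kL)$. The count $n_k(S)$ is bounded by a Poisson variable with mean at most $\lambda_kL$. Hence $\mathbb E\Delta_k^2\le2$.

If $y_k\ge(1-\varepsilon)y$, then $\mathbb E\Delta_k\ge(1-3\varepsilon)y_k/y\ge1-4\varepsilon$. For such $k$,

$$\mathbb Ee^{-\varepsilon\Delta_k}\le1-\varepsilon\,\mathbb E\Delta_k+\tfrac12\varepsilon^2\,\mathbb E\Delta_k^2\le1-\varepsilon(1-5\varepsilon).$$

The other bottlenecks contribute at most $Ne^{-\varepsilon^2y}\Phi\le\varepsilon\Phi$ to the potential, and their terms cannot increase. The expected potential after the epoch is therefore at most $(1-\varepsilon(1-6\varepsilon))\Phi$.

Initially $\Phi\le Ne^{\varepsilon T/L}$. Moreover, $\Phi\ge1$ always, and $y$ never increases. Thus the probability that $y>y_0$ after

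$$E_1=\Big\lceil\frac{T/L+\varepsilon^{-1}\ln4N}{1-6\varepsilon}\Big\rceil$$

epochs is at most $1/4$.

*Epochs with $y\le y_0$.* Each remaining aircraft is now scheduled with probability at least $1/(2y_0)$ per epoch. After $E_2=\lceil2y_0\ln4N\rceil$ further epochs, some aircraft remains with probability at most $1/4$.

With probability at least $1/2$, the makespan is therefore at most $(E_1+E_2)(1+\varepsilon)L$. This gives the stated bound, because $(1+\varepsilon)/(1-6\varepsilon)\le1+10\varepsilon$. If the bound is not met, restart.

We may replace $T$ by $\max_kn_k/\lambda_k\le NL$, so the number of epochs is polynomial. Each gate step uses an explicit coupling on $O(n^2)$ triples, where $n$ is the list length. Every fixed moment of $n$ is polynomial in $B_k$. □

**COROLLARY 2.** *If $\Gamma\ge1$ and $d_i\le\Gamma(R_i+1)$ for all $i$, then one can find a feasible schedule with makespan*

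$$O\Big(\max_k\frac{n_k}{B_k}\,\Gamma^{1/B_k}+H\ln^2N\Big).$$

*Proof.* Take $\varepsilon=1/20$, and choose $\lambda_k$ so that $W_k=\varepsilon/\Gamma$. By (5),

$$\lambda_k\ge(B_k/e)(1200B_k^2\Gamma)^{-1/B_k}\ge B_k\Gamma^{-1/B_k}/(1200e).$$

Now apply Theorem 3. □

*Proof of Theorem 1.* Proposition 1 gives the upper bounds on $\lambda^*$.

For the lower bounds, fix a $(D,R,B)$-network. Then $H$ is fixed and $N=O_{\mathcal N}(C)$, so the additive terms above are $o(C)$. Corollary 2 gives the lower bound in (a).

For (b), take $\varepsilon=1/(20B)$ and choose $\lambda$ with $W(B,\lambda)=\varepsilon/\Gamma$. This means $I_B(\lambda)=\ln(1200B^3\Gamma)$. Condition (7) holds with $T=C/\lambda$, so Theorem 3 gives $\lambda\le(1+1/(2B))\lambda^*$. By (4), $I_B(\lambda^*)\le I_B(\lambda)+1/2\le\ln(2000B^3\Gamma)$. □

### 4.4 Fair and Risk-averse Plans

**THEOREM 4.** *Under (A1) and (A2), problem (2) has a randomized approximation algorithm with ratio*

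$$O\big(J^2\kappa\gamma\,(\Gamma^{1/B}+\ln^2N)\big).$$

*Its expected running time is polynomial in the input size, $H$ and the largest capacity.*

*Proof.* We combine Corollary 2 with a standard interval-indexed relaxation (Hall et al. 1997). Put $G_0=H\lceil\Gamma^{-1/B}\ln^2N\rceil$, and let $G_s=2^sG_0$ for $0\le s\le\bar s=\lceil\log_2N\rceil$. A ground delay $g$ has *class* $s$ if $G_s\le g+G_0<G_{s+1}$. The last class has no upper limit.

Consider nonnegative variables that satisfy

$$\sum_j\delta_{ij}=1,\qquad\sum_sx_{ijs}(\xi)=\delta_{ij},\qquad\sum_{(i,j):\,k\in P_{ij}}\ \sum_{s'\le s}x_{ijs'}(\xi)\le2\kappa B_k(\xi)G_s.$$

Minimize (2), with $f_i(\xi)$ replaced by

$$\bar f_i(\xi)=\sum_j\Big(c_{ij}\delta_{ij}+\alpha_{ij}\sum_s(G_s-G_0)x_{ijs}(\xi)\Big).$$

This is a linear program. It is a relaxation for the following reasons. An aircraft of class at most $s<\bar s$ completes its passages by slot $2G_s$, so (A1) gives the last constraint. For $s=\bar s$, that constraint holds because $G_{\bar s}\ge N$.

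Solve the program. In the first stage, give aircraft $i$ a flight $j$ with $\delta_{ij}\ge1/J$. In scenario $\xi$, let $s(i)$ be the least $s$ with $\sum_{s'\le s}x_{ijs'}(\xi)\ge\delta_{ij}/2$. The classes up to $s(i)$ carry mass at least $1/(2J)$, and so do the classes from $s(i)$ on. Consequently,

$$c_{ij}+\alpha_{ij}(G_{s(i)}-G_0)\le2J\bar f_i(\xi), \tag{8}$$

and at most $4J\kappa B_k(\xi)G_s$ aircraft with $s(i)=s$ use bottleneck $k$.

Apply Corollary 2 to each class, with capacities $B_k(\xi)$. Since $H\ln^2N\le\Gamma^{1/B}G_0$, class $s$ needs $O(J\kappa\Gamma^{1/B}G_s)$ slots. Run the classes in increasing order. Aircraft $i$ then has ground delay $O(J\kappa\Gamma^{1/B}G_{s(i)})$.

By (A2), $\beta_{ij}R_{ij}\le\gamma c_{ij}$ and $\Gamma^{1/B}\alpha_{ij}G_0\le\gamma c_{ij}(\Gamma^{1/B}+\ln^2N)$. With (8), we obtain

$$f_i(\xi)\le O\big(J^2\kappa\gamma(\Gamma^{1/B}+\ln^2N)\big)\,\bar f_i(\xi)$$

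for every aircraft and every scenario. The objective (2) is monotone and positively homogeneous in the provider costs, and $\phi_\ell^0\ge0$. The theorem follows. □

## 5 Conclusion

In the worst case, route length and holding reserve determine the order of the usable capacity only through the ratio $D/(R+1)$. This has three consequences for planning.

- Forbidding airborne holding reduces guaranteed throughput by a factor $\Theta(\min\{R+1,D\}^{1/B})$. Reserve is therefore most valuable where capacities are small.
- At any fixed capacity, guaranteeing a fixed utilization on long routes requires a reserve proportional to route length.
- A capacity logarithmic in $D/(R+1)$ suffices for any fixed utilization below one.

Condition (7) is a route-by-route test for a given network, although we have not tuned its constants for practical use.

Two questions remain open. The first is whether the term $H\ln^2N$ in Corollary 2 can be reduced to $O(H)$, which would contain the Leighton–Maggs–Rao bound as a special case. The second is what law replaces Theorem 1 when weather can close bottlenecks completely.

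## References

Bansal, N., N. Korula, V. Nagarajan, A. Srinivasan. 2012. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8, 533–565.

Busch, C., M. Magdon-Ismail, M. Mavronicolas, P. Spirakis. 2006. Direct routing: Algorithms and complexity. *Algorithmica*, 45(1), 45–68.

Chekuri, C., S. Khanna. 2004. On multidimensional packing problems. *SIAM Journal on Computing*, 33(4), 837–851.

Cole, R. J., B. M. Maggs, R. K. Sitaraman. 2001. On the benefit of supporting virtual channels in wormhole routers. *Journal of Computer and System Sciences*, 62, 152–177.

Cypher, R., F. Meyer auf der Heide, C. Scheideler, B. Vöcking. 1996. Universal algorithms for store-and-forward and wormhole routing. *Proceedings of STOC 1996*.

Dubhashi, D., D. Ranjan. 1998. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2), 99–124.

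El Gamal, A., J. Mammen, B. Prabhakar, D. Shah. 2006. Optimal throughput-delay scaling in wireless networks, Part II: Constant-size packets. *IEEE Transactions on Information Theory*, 52(11), 5111–5116.

Hall, L. A., A. S. Schulz, D. B. Shmoys, J. Wein. 1997. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22(3), 513–544.

Kelly, F. P. 1979. *Reversibility and Stochastic Networks*. Wiley.

Leighton, F. T., B. M. Maggs, S. B. Rao. 1994. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2), 167–186.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4), 383–390.

Rothvoss, T. 2013. A simpler proof for O(congestion + dilation) packet routing. *Proceedings of IPCO 2013*. arXiv:1206.3718.

Shah, D., N. S. Walton, Y. Zhong. 2014. Optimal queue-size scaling in switched networks. *Annals of Applied Probability*, 24(6), 2207–2245.

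Sun, L., H. Deng, P. Wei, W. Xie. 2025. On a fair and risk-averse urban air mobility resource allocation problem under demand and capacity uncertainties. *Naval Research Logistics*.

Tsanikidis, C., J. Ghaderi. 2023. Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints. arXiv:2310.19077.

Walrand, J. 1983. A discrete-time queueing network. *Journal of Applied Probability*, 20(4), 903–909.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 103–128.

## Appendix A. Proofs

### A.1 Proof of the Second Bound in Proposition 1

*Proof.* Write $I=I_B$ and $\Lambda=2B\ln3\Gamma$, so that $\Lambda\ge B+1\ge2$. Let $K_1$ be an absolute constant, chosen below. If $\ln\Gamma\le K_1\ln\Lambda$, the claim follows from $I\ge0$. Otherwise $\Gamma=D/(R+1)$, and we choose $\mu\in(0,B)$ with

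$$I(\mu)=\ln\Gamma-K_1\ln\Lambda.$$

Set

$$Q=\lceil8B^2/\mu\rceil,\quad x=\lceil\mu Q\rceil,\quad|V|=3B^2Q\lceil\ln4Q\Gamma\rceil,\quad m=\lceil108B^3e^{I(\mu)}\ln|V|\rceil.$$

Then $Q\ge8B$ and $8B^2\le x\le2\mu Q$. By (5), $B/\mu\le e\Gamma$, so $\ln|V|=O(\ln3B\Gamma)=O(\Lambda)$. Hence $m\le K_2\Lambda^{4-K_1}\Gamma$ for an absolute constant $K_2\ge1$ that does not depend on $K_1$. Taking $K_1=5+\log_2K_2$ gives $m\le\Gamma/(B+1)$.

Choose all values $h_j(v)$ independently and uniformly in $[Q]$. We show that this is a $(Q,x,1+1/B)$-design with positive probability.

*Fiber sizes.* By the Chernoff bound, a given fiber has more than $(1+1/B)|V|/Q$ elements with probability at most $\exp(-|V|/(3B^2Q))\le1/(4Q\Gamma)$. There are $Qm\le Q\Gamma$ fibers, so the total failure probability is at most $1/4$.

*One multiset and one fiber.* Fix a multiset of size $x$, with multiplicities $r_v$. We may assume that every $r_v\le B$, since otherwise the required property is automatic. The number of its members in a given fiber is $Y=\sum_vr_v\epsilon_v$, where the $\epsilon_v$ are independent Bernoulli$(1/Q)$ variables.

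Let $Z$ be Binomial$(x,1/Q)$. By Jensen's inequality, replacing $r_v\epsilon_v$ by a sum of $r_v$ independent copies of $\epsilon_v$ cannot increase the expectation of a convex function of $Y$. Therefore

$$\mathbb E(Y-B)^+\ge\mathbb P(Z=B+1)\ge\frac{\mu^{B+1}}{(B+1)!}\Big(1-\frac Bx\Big)^{B+1}\Big(1-\frac1Q\Big)^{\mu Q}.$$

The second factor is at least $3/4$. The third is at least $e^{-\mu-\mu/(Q-1)}\ge e^{-\mu-1/7}$. By (3),

$$\mathbb E(Y-B)^+\ge\frac{e^{-\mu}\mu^{B+1}}{2(B+1)!}\ge\frac{\mu e^{-I(\mu)}}{12B^2}.$$

Now reveal the summands of $Y$ in order. When the partial sum first exceeds $B$, it does so by at most $B$. The remaining summands have conditional mean at most $x/Q\le2B$. Hence $\mathbb E(Y-B)^+\le3B\,\mathbb P(Y>B)$, and so

$$\mathbb P(Y>B)\ge p:=\frac{\mu e^{-I(\mu)}}{36B^3}.$$

*All multisets.* For one map, the $Q$ fiber counts are bin loads of independently thrown weighted balls. Such loads are negatively associated (Dubhashi and Ranjan 1998). In particular, the probability that all are at most $B$ is at most the product of the individual probabilities.

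The maps are independent. So the multiset overloads no fiber with probability at most $e^{-pQm}\le|V|^{-3\mu Q}$. There are at most $|V|^x\le|V|^{2\mu Q}$ multisets, so the total failure probability is at most $|V|^{-\mu Q}\le1/4$. The design therefore exists.

Take $M=(B+1)(R+1)$. Then $Mm\le D$ and $1-R/M\ge B/(B+1)$. Since $x-1<\mu Q$, Lemma 1 gives $\lambda^*\le(1+1/B)^2\mu$. By (4),

$$I(\lambda^*)\ge I(\mu)-2\ge\ln\Gamma-(K_1+3)\ln\Lambda.\qquad\square$$

### A.2 Proof of Theorem 2

*Proof.* We use two published facts about graphs with $n$ vertices. For every $\epsilon>0$, it is NP-hard to approximate the chromatic number $\chi$ within $n^{1-\epsilon}$ (Zuckerman 2007). The fractional chromatic number satisfies $\chi_f\ge\chi/(1+\ln n)$ (Lovász 1975).

Take a graph with $n\ge B+1$ vertices, none of them isolated. Let $\mathcal E$ be the family of vertex sets of size $B+1$ that contain an edge. Create $M=2(R+1)$ rounds, each with one bottleneck of capacity $B$ for every set in $\mathcal E$. Number the bottlenecks $1,2,\dots$, round by round.

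Each vertex $v$ is a provider. Its route visits the bottlenecks whose sets contain $v$, and the free-flow time at each is the bottleneck's number. A route has at most $Mn^B$ bottlenecks, so $\Gamma\le2n^B$.

Give each provider $r=H+R$ aircraft, with $\alpha=\beta=1$, $c=r$ and $\phi^0=0$. Then (A2) holds with $\gamma=1$. The instance has polynomial size whenever $R$ is polynomial in $n$. With $\omega=0$, the optimal value is $\mathrm{OPT}=r+\Delta$. Here $\Delta$ is the least possible value of the largest average total delay of a provider.

*Upper bound.* Color the graph with colors $0,\dots,\chi-1$. For $0\le j<r$, give aircraft $j$ of provider $v$ the ground delay $j\chi+\mathrm{color}(v)$ and no airborne delay. Aircraft that pass a bottleneck together belong to distinct vertices of one color. The bottleneck's set contains an edge, so there are at most $B$ of them. Hence $\mathrm{OPT}\le2r\chi$.

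*Lower bound.* Take an optimal schedule. At least $r/2$ aircraft of each provider have total delay at most $2\Delta$. Each of them has a constant offset throughout at least $M/2$ rounds.

For each round and each offset in $\{0,\dots,\lfloor2\Delta\rfloor\}$, form the multiset of providers of those aircraft that keep this offset throughout the round. No vertex has multiplicity above $B$, because every vertex lies in some set of $\mathcal E$. If the support contains an edge, the multiset has at most $B$ members. Otherwise, $B+1$ members that include both ends of the edge would overload a bottleneck. In either case, the multiset is a sum of at most $B$ independent sets.

We obtain at most $BM(2\Delta+1)$ independent sets, and they cover every vertex at least $rM/4$ times. Thus $\chi_f\le4B(2\Delta+1)/r\le8B\cdot\mathrm{OPT}/r$. Combining the two bounds gives

$$\frac{\chi}{8B(1+\ln n)}\le\frac{\mathrm{OPT}}r\le2\chi.$$

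An $O(\Gamma^{1/B-\delta}\ln^pN)$-approximation of $\mathrm{OPT}$ would therefore approximate $\chi$ within $n^{1-B\delta}$ times a polylogarithmic factor. This is NP-hard. □
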